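# The self-adaptive method for the split feasibility problem at the critical step-size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Halpern-type self-adaptive method for the split feasibility problem converges strongly when its relaxation parameters stay in a compact subinterval of $(0,\rho_*)$, where $\rho_*$ is determined by the space. We ask what happens at $\rho_*$ itself. Consider an $L_r$ space of dimension at least two, $1<r<\infty$, with exponent $p=\max\{2,r\}$ and anchor weights $1/(n+1)$. We prove that the critical method solves every consistent problem if and only if $r\ne2$. In the Euclidean plane it can approach an explicit two-cycle of infeasible points. With the same weights and $p=2$, convergence holds in every 2-uniformly convex, uniformly smooth space, provided the target space is a Hilbert space and the range of the operator meets the relative interior of the target set. We give applications to split equality problems and linear equations.

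**Mathematics Subject Classification.** 47J25, 47H09, 46B20, 90C25.

**Keywords.** Split feasibility problem, self-adaptive method, critical step-size, Halpern iteration, Banach space.

## 1. Introduction

Let $1<q\le2\le p$ with $\frac1p+\frac1q=1$. Let $E$ be a $p$-uniformly convex, uniformly smooth real Banach space, and let $F$ be a reflexive, strictly convex and smooth one. We are given a nonzero bounded linear operator $A:E\to F$ and closed convex sets $C\subset E$ and $Q\subset F$. The split feasibility problem (SFP) asks for a point of $\Omega=C\cap A^{-1}(Q)$. We always assume that the problem is consistent, that is, $\Omega\neq\emptyset$, and we write
$$d(x)=\operatorname{dist}(Ax,Q),\qquad f(x)=\tfrac1p\,d(x)^p .$$

The problem goes back to Censor and Elfving [4]. Byrne's CQ-algorithm [2] and its Banach space version [12] use step-sizes that depend on $\|A\|$. In Hilbert spaces, López et al. [7] and Yao et al. [18] avoided this dependence by a step of Polyak's type [11].

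Suantai, Shehu, Cholamjiak and Iyiola [13] carried that idea over to Banach spaces. Let $J$ be the duality mapping of $E$ with gauge $t^{p-1}$, let $J^*=J^{-1}$, and let $C_q$ be a constant in Xu's inequality [16]
$$\|\xi-y\|^q\le\|\xi\|^q-q\langle J^*\xi,y\rangle+C_q\|y\|^q,\qquad \xi,y\in E^*. \tag{1.1}$$
With $\Pi_C$ the Bregman projection and $u,x_1\in E$, their method is
$$x_{n+1}=\Pi_CJ^*\big[\alpha_nJu+(1-\alpha_n)(Jx_n-y_n)\big],\qquad y_n=\rho_n\frac{f(x_n)^{p-1}}{\|\nabla f(x_n)\|^p}\nabla f(x_n), \tag{1.2}$$
where $y_n=0$ if $f(x_n)=0$. Suppose that
$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\textstyle\sum_n\alpha_n=\infty. \tag{1.3}$$
They proved that $x_n\to\Pi_\Omega u$ if $\inf_n\rho_n(pq-C_q\rho_n^{q-1})>0$. This condition confines $\rho_n$ to a compact subinterval of $(0,\rho_*)$, where
$$\rho_*=(pq/C_q)^{p-1}.$$
In a Hilbert space, with $p=2$ and $C_2=1$, we have $\rho_*=4$.

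Their experiments point towards the excluded endpoint. With $\alpha_n=1/(n+1)$ and $\rho_n=kn/(n+1)$, the values $k=1,2,3$ need about $13$, $7$ and $3$ iterations [13, Table 1]. This suggests the following question.

*May one take $k=4$? More generally, does (1.2) still converge when $\rho_n$ approaches or equals $\rho_*$?*

For the CQ-algorithm in Hilbert spaces the analogous question has a positive answer. At the endpoint step $2/\|A\|^2$ the CQ operator is nonexpansive, so Wittmann's theorem [15] applies to its Halpern iteration. The self-adaptive operator need not be nonexpansive. The analyses of it known to us, including [3,7,13,18], rely on a definite decrease of the distance to $\Omega$ at each step, and the bound for this decrease vanishes at $\rho_*$. Steps defined by an exact Bregman projection [5,8] avoid the constant $C_q$, but they are implicit and do not answer the question for (1.2).

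We study the full range
$$0<\inf_n\rho_n,\qquad \rho_n\le\rho_*. \tag{1.4}$$
Call $\{\alpha_n\}$ *regular* if it satisfies one of the classical conditions [15,17]
$$\textstyle\sum_n|\alpha_{n+1}-\alpha_n|<\infty\qquad\text{or}\qquad\alpha_{n+1}/\alpha_n\to1 .$$
Under (1.3) and (1.4) we prove the following.

1. In $L_r$ with $r\neq2$, $p=\max\{2,r\}$ and the best constant $C_q$, the method converges for every consistent problem. For $r>2$ we assume regular weights (Theorem 3.3).
2. In a Hilbert space of dimension at least two, with $p=2$, it fails on a fixed polyhedral problem whenever $4-\rho_n=O(\alpha_n)$. This includes $k=4$ (Theorem 3.5).
3. For regular weights, $p=2$ and a Hilbert space $F$, failure is impossible if $A(E)$ meets the relative interior of $Q$ (Theorem 3.4).

For $r>2$, and in the third statement, a long step may make no progress at all. We show that such a step increases a second bounded quantity, and that this is enough for convergence. Parameters larger than $\rho_*$ are not considered here.

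## 2. Preliminaries and lemmas

For $x,v\in E$ and $\xi\in E^*$ put
$$V(x,\xi)=\tfrac1p\|x\|^p-\langle x,\xi\rangle+\tfrac1q\|\xi\|^q,\qquad D(x,v)=V(x,Jv).$$
We use the following standard facts; see [13, Sects. 2 and 3].

The maps $J$ and $J^*$ are uniformly continuous on bounded sets. For bounded sequences, $D(x_n,v_n)\to0$ implies $\|x_n-v_n\|\to0$. The function $V(x,\cdot)$ is convex and coercive, and
$$V(x,\xi)\le V(x,\xi-\eta)+\langle J^*\xi-x,\eta\rangle. \tag{2.1}$$
For $x\in C$ and $v\in E$,
$$\langle x-\Pi_Cv,Jv-J\Pi_Cv\rangle\le0,\qquad D(x,\Pi_Cv)+D(\Pi_Cv,v)\le D(x,v). \tag{2.2}$$
Let $P_Q$ be the metric projection and $J_F$ the duality mapping of $F$ with gauge $t^{p-1}$. Put $e(x)=Ax-P_QAx$. Then $\nabla f(x)=A^*J_Fe(x)$, and
$$\langle P_QAx-b,J_Fe(x)\rangle\ge0\qquad(b\in Q). \tag{2.3}$$
Since $\Omega\neq\emptyset$, it follows that $\nabla f(x)\ne0$ whenever $f(x)>0$.

**Lemma 2.1** ([17]). *Assume (1.3). Let $a_n\geq0$ and $a_{n+1}\le(1-\alpha_n)a_n+o(\alpha_n)+\gamma_n$, where $\sum_n|\gamma_n|<\infty$. Then $a_n\to0$.*

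The next lemma allows an additional telescoping term. Its proof uses the perturbed Lyapunov function device from stochastic approximation [6].

**Lemma 2.2.** *Assume (1.3). Let $\varepsilon>0$, let $\{h_n\}$ be bounded, and suppose that for large $n$*
$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n(\varepsilon+h_{n+1}-h_n).$$
*If $\{\alpha_n\}$ is regular, or if $h_n\equiv0$, then $\limsup_n s_n\le\varepsilon$.*

*Proof.* Put $a_n=s_n-\alpha_nh_n-\varepsilon$. Then
$$a_{n+1}\le(1-\alpha_n)a_n-\alpha_n^2h_n+(\alpha_n-\alpha_{n+1})h_{n+1}.$$
Apply Lemma 2.1 to $\max\{a_n,0\}$. □

Denote the deficit in (1.1) by
$$G(\xi,y)=\|\xi\|^q-q\langle J^*\xi,y\rangle+C_q\|y\|^q-\|\xi-y\|^q\ge0 .$$
We need to know what a small deficit implies.

**Lemma 2.3.** *Let $q=2$. Then $\psi(t)=G(\xi,ty)$ is convex, and*
$$\big|C_2\|y\|^2-\langle J^*\xi-J^*(\xi-y),y\rangle\big|\le\|y\|\sqrt{C_2G(\xi,y)} .$$

*Proof.* We have
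$$\psi'(t)=2C_2t\|y\|^2-2\langle J^*\xi-J^*(\xi-ty),y\rangle. \tag{2.4}$$
Hence $\psi(t+h)-\psi(t)-h\psi'(t)=G(\xi-ty,hy)$. This number lies in $[0,C_2h^2\|y\|^2]$, by (1.1) and the convexity of $\|\cdot\|^2$. So $\psi$ is convex, and
$$0\le\psi(1+h)\le\psi(1)+h\psi'(1)+C_2h^2\|y\|^2\qquad(h\in\mathbb R).$$
The discriminant of the last expression is therefore nonpositive, which is the stated inequality. □

For $L_r=L_r(\mu)$ we take $p=\max\{2,r\}$ and
$$C_2=\frac1{r-1}\quad(1<r\le2),\qquad C_q=\sup_{t\ne0}\varphi(t),\quad\varphi(t)=\frac{|1-t|^q-1+qt}{|t|^q}\quad(r>2). \tag{2.5}$$
These are the known best constants when $\dim L_r\ge2$; see [1,16]. In particular, $\rho_*=4(r-1)$ for $r\le2$.

**Lemma 2.4.** *Let $E$ be a closed subspace of $L_r$, $r\ne2$. Then (1.1) holds with the constants (2.5). Moreover, there is $K=K(r)$ such that, with $G=G(\xi,y)$,*
$$\|y\|^2\le K\big(G+(\|\xi\|+\|y\|)\sqrt G\big)\qquad\text{if }r<2, \tag{2.6}$$
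$$\|y\|^q\le K\big(\|\xi-y\|^q-\|\xi\|^q+G+q\|\xi\|^{q-1}(KG)^{1/q}\big)\qquad\text{if }r>2. \tag{2.7}$$

*Proof.* Suppose first that $E=L_r$.

*Case 1: $r<2$.* Here $E^*=L_s$ with $s>2$, and $C_2=s-1$. If $\xi$ is a multiple of $y$, then $G=(s-2)\|y\|^2$ and we are done. Otherwise $N(t)=\|\xi-ty\|$ is positive and of class $C^2$. Hölder's inequality gives $(N^s)''\le s(s-1)N^{s-2}\|y\|^2$, that is,
$$NN''+(s-1)N'^2\le(s-1)\|y\|^2 .$$
Thus $\psi(t)=G(\xi,ty)$ satisfies $\psi(0)=\psi'(0)=0$ and $\psi''\ge2(s-2)N'^2$. Since
$$G=\int_0^1(1-t)\psi''\,dt\ge\frac12\int_0^{1/2}\psi''\,dt,$$
we obtain
$$\int_0^{1/2}N'^2\,dt\le\frac G{s-2},\qquad 0\le\psi'\le2G\ \text{ on }[0,\tfrac12].$$
The function $NN'+\psi'/2$ is affine with slope $(s-1)\|y\|^2$. Estimating its norm in $L_2(0,\frac12)$ from below and above gives
$$\frac{(s-1)\|y\|^2}{\sqrt{96}}\le(\|\xi\|+\|y\|)\sqrt{\frac G{s-2}}+G .$$

*Case 2: $r>2$.* Here $E^*=L_q$ with $1<q<2$. For $t>0$, the sign of $\varphi'(t)$ is that of
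$$1-(q-1)t-|1-t|^{q-1}\operatorname{sgn}(1-t). \tag{2.8}$$
This is positive on $(0,1]$ by strict concavity of $(1-t)^{q-1}$. On $[1,2]$ it is at least $(2-q)t>0$. So there is $t_1>2$ with $\sup_{(0,t_1]}\varphi<C_q$.

On the other hand, $(|1-t|^q-1)/|t|^q$ is at least $1$ for $t<0$, and it has a positive lower bound on $[t_1,\infty)$. Let $g\geq0$ denote the deficit $G$ for scalars. By homogeneity there is $c>0$ such that every pair $a,b\in\mathbb R$ satisfies
$$g(a,b)\ge c|b|^q\qquad\text{or}\qquad|a-b|^q-|a|^q\ge c|b|^q .$$
We have $G=\int g(\xi,y)\,d\mu$. Let $S$ be the set on which $(\xi,y)$ satisfies the first alternative, so that $\int_S|y|^q\le G/c$. On $S$ use $|a-b|^q-|a|^q\ge-q|a|^{q-1}|b|$ and Hölder's inequality. Off $S$ use the second alternative. This gives
$$\|\xi-y\|^q-\|\xi\|^q\ge c\|y\|^q-G-q\|\xi\|^{q-1}(G/c)^{1/q},$$
which is (2.7) with $K=1/c$.

For a subspace $E$, take norm-preserving extensions $\hat\xi,\hat y\in L_r^*$ of $\xi,y$. Then $J^*\hat\xi=J^*\xi$, and
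$$G(\xi,y)=G(\hat\xi,\hat y)+\big(\|\hat\xi-\hat y\|^q-\|\xi-y\|^q\big).$$
Both terms on the right are nonnegative. All the assertions now follow from those for $\hat\xi,\hat y$. □

## 3. Main results

Throughout this section we assume (1.3) and (1.4). Put $z=\Pi_\Omega u$ and $g=Ju-Jz$, and let
$$w_n=J^*(Jx_n-y_n),\qquad v_n=J^*\big(\alpha_nJu+(1-\alpha_n)Jw_n\big),\qquad m_n=\tfrac12(x_n+x_{n+1}).$$
Write $e_n=e(x_n)$, $G_n=G(Jx_n,y_n)$ and $y_n=t_nA^*J_Fe_n$, with $t_n=1$ if $e_n=0$. The definition of $y_n$ and the bound $\|\nabla f\|\le\|A\|d^{p-1}$ give
$$t_nd(x_n)^p=p\rho_n^{1-q}\|y_n\|^q,\qquad\|y_n\|\ge\rho_n\Big(\frac{d(x_n)}{p\|A\|}\Big)^{p-1}. \tag{3.1}$$
Finally, set
$$s_n=D(z,x_n),\qquad\ell_n=s_n-D(z,w_n),\qquad\lambda_n=(1-\alpha_n)\ell_n+D(x_{n+1},v_n).$$

The first lemma is the basic estimate of [13], with the terms discarded there retained.

**Lemma 3.1.** *If $z'\in E$ and $Az'\in Q$, then*
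$$D(z',x_n)-D(z',w_n)=\tfrac1qG_n+p\big(\rho_n^{1-q}-\rho_*^{1-q}\big)\|y_n\|^q+t_n\langle P_QAx_n-Az',J_Fe_n\rangle, \tag{3.2}$$
*and all three terms on the right are nonnegative. The sequences $x_n,w_n,v_n,y_n$ are bounded, and*
$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\langle v_n-z,g\rangle-\lambda_n. \tag{3.3}$$

*Proof.* The left side of (3.2) equals
$$\tfrac1qG_n+\langle x_n-z',y_n\rangle-\tfrac{C_q}q\|y_n\|^q .$$
Now use $A(x_n-z')=e_n+(P_QAx_n-Az')$, formula (3.1), and $C_q/q=p\rho_*^{1-q}$. The signs follow from (1.1), (1.4) and (2.3).

By (2.2) and convexity,
$$s_{n+1}\le D(z,v_n)\le\alpha_nD(z,u)+(1-\alpha_n)D(z,w_n).$$
Since $D(z,w_n)\le s_n$, boundedness follows by induction. Next, (2.1) with $\eta=\alpha_ng$ and convexity give
$$D(z,v_n)\le(1-\alpha_n)D(z,w_n)+\alpha_n\langle v_n-z,g\rangle .$$
Together with (2.2), this proves (3.3). □

We now introduce two classes of sequences. The first adapts the subsequence technique of Maingé [9].

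A bounded real sequence $\{\nu_n\}$ is *negligible* if it tends to zero along every subsequence on which $\lambda_n/\alpha_n$ is bounded. In that case, for every $\varepsilon>0$,
$$\alpha_n|\nu_n|\le\varepsilon\alpha_n+\lambda_n\qquad\text{for all large }n. \tag{3.4}$$
Indeed, along a subsequence violating (3.4), the ratio $\lambda_n/\alpha_n$ would be bounded while $|\nu_n|>\varepsilon$.

The sequences $\ell_n$, $G_n$ and $\|x_{n+1}-v_n\|$ are negligible. Since $\|Jv_n-Jw_n\|\to0$, so is $\|x_{n+1}-w_n\|$.

A sequence $\{a_n\}$ is *dominated* if $a_n\le h_{n+1}-h_n+\nu_n$ with $\{h_n\}$ bounded and $\{\nu_n\}$ negligible. Sums and positive multiples of dominated sequences are dominated. We shall use two rules.

**(R1)** If $\Psi:E\to\mathbb R$ is uniformly continuous on bounded sets, then $\Psi(w_n)-\Psi(x_n)$ is dominated. To see this, take $h_n=\Psi(x_n)$.

**(R2)** If $\Phi$ is convex and bounded on bounded sets, and $\Phi(x_n)$ is dominated, then $\Phi(m_n)$ is dominated. This follows from $\Phi(m_n)\le\Phi(x_n)+\frac12(\Phi(x_{n+1})-\Phi(x_n))$.

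**Lemma 3.2.** *Each of the following conditions implies $x_n\to z$:*

(i) *$\|y_n\|$ is negligible;*

(ii) *$\{\alpha_n\}$ is regular and $d(m_n)^k$ is dominated for some $k>0$.*

*Proof.* Let $B\subset C$ be bounded and let $k,\varepsilon>0$. There is $K>0$ such that
$$\langle x-z,g\rangle\le\varepsilon+Kd(x)^k\qquad(x\in B). \tag{3.5}$$
Otherwise some sequence in $B$ would satisfy $d\to0$ and $\langle\,\cdot-z,g\rangle>\varepsilon$. Since $d$ is convex and continuous, any weak cluster point would lie in $\Omega$. This contradicts (2.2) for $\Pi_\Omega$.

Put $b_n=\langle x_n-z,g\rangle$. The difference $\langle v_n-z,g\rangle-b_{n+1}$ is negligible.

In case (i), both $d(x_n)$ and $\|w_n-x_n\|$ are negligible, by (3.1) and the uniform continuity of $J^*$. Hence $d(x_{n+1})$ is negligible, and we apply (3.5) at $x_{n+1}$. In case (ii), we write
$$b_{n+1}=\langle m_n-z,g\rangle+\tfrac12(b_{n+1}-b_n)$$
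and apply (3.5) at $m_n$, which lies in $C$ for $n\ge2$.

In both cases we obtain
$$\langle v_n-z,g\rangle\le\varepsilon+h_{n+1}-h_n+\nu_n$$
with $h_n$ bounded and $\nu_n$ negligible. In case (i) we have $h_n\equiv0$. By (3.3), (3.4) and Lemma 2.2, $\limsup_n s_n\le2\varepsilon$. Thus $s_n\to0$, and so $x_n\to z$. □

**Theorem 3.3.** *Let $E$ be a closed subspace of $L_r$, where $1<r<\infty$ and $r\ne2$. Take $p=\max\{2,r\}$ and the constants (2.5). Assume (1.3) and (1.4). If $r>2$, assume also that $\{\alpha_n\}$ is regular. Then, for every consistent SFP, the sequence (1.2) converges strongly to $\Pi_\Omega u$.*

*Proof.* Recall that $G_n$ is negligible. If $r<2$, then $\|y_n\|$ is negligible by (2.6), and Lemma 3.2(i) applies.

If $r>2$, then (2.7) gives
$$\|y_n\|^q\le K\big(\|w_n\|^p-\|x_n\|^p\big)+\nu_n$$
with $\nu_n$ negligible. By (R1), $\|y_n\|^q$ is dominated. By (3.1), so is $d(x_n)^p$, and by (R2), so is $d(m_n)^p$. Now apply Lemma 3.2(ii). □

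The theorem covers $\ell_r$ and the Sobolev spaces $W^{m,r}$ with their usual norms. We have not determined whether regularity can be omitted when $r>2$.

We turn to general spaces. Let $\operatorname{ri}Q$ be the interior of $Q$ relative to its closed affine hull. Part (a) below is a routine refinement of [13], needed for Corollary 3.6. Part (b) uses an interior point in the spirit of the reflection method of Motzkin and Schoenberg [10].

**Theorem 3.4.** *Let $E$ and $F$ be as in Sect. 1, let $\Omega\ne\emptyset$, and assume (1.3) and (1.4). Then $x_n\to\Pi_\Omega u$ in each of the following cases:*

(a) *$(\rho_*-\rho_n)/\alpha_n\to\infty$;*

(b) *$\{\alpha_n\}$ is regular and $A(E)\cap\operatorname{int}Q\ne\emptyset$;*

(c) *$\{\alpha_n\}$ is regular, $p=2$, $F$ is a Hilbert space, and $A(E)\cap\operatorname{ri}Q\ne\emptyset$.*

*Proof.* (a) By (3.2),
$$\ell_n\ge p(q-1)\rho_*^{-q}(\rho_*-\rho_n)\|y_n\|^q .$$
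Hence $\|y_n\|$ is negligible, and Lemma 3.2(i) applies.

(b) Let $Q$ contain the closed ball of radius $\delta>0$ about $Az_0$. By (2.3),
$$\langle P_QAx_n-Az_0,J_Fe_n\rangle\ge\delta\|J_Fe_n\|.$$
Thus (3.2) gives $D(z_0,x_n)-D(z_0,w_n)\ge\delta\|y_n\|/\|A\|$. By (R1) with $\Psi=-D(z_0,\cdot)$ and by (3.1), the sequence $d(x_n)^{p-1}$ is dominated. Apply (R2) and Lemma 3.2(ii).

(c) Let $Az_0\in\operatorname{ri}Q$, and let $Az_0+M$ be the closed affine hull of $Q$. Let $P$ be the orthogonal projection onto $M^\perp$. Split the residual as
$$e'(x)=Pe(x)=PA(x-z_0),\qquad e''(x)=e(x)-e'(x)\in M .$$
Then $d^2=\|e'\|^2+\|e''\|^2$. The map $e'$ is affine, and $\|e''(x)\|=\operatorname{dist}(Ax-e'(x),Q)$ is convex. Write $e_n'=e'(x_n)$ and $e_n''=e''(x_n)$. Note that $\inf_n t_n>0$, because $t_n\ge\rho_n/(2\|A\|^2)$ whenever $e_n\ne0$.

For some $\delta>0$, the set $Q$ contains $Az_0+b$ for every $b\in M$ with $\|b\|\le\delta$. As in (b),
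$$D(z_0,x_n)-D(z_0,w_n)\ge\delta t_n\|e_n''\| .$$
So $\|e_n''\|$ is dominated. By (R2) and boundedness, so is $\|e''(m_n)\|^2$.

It remains to treat $e'$. Put $\Delta_n=A(x_n-w_n)$. Then
$$t_n\langle\Delta_n,e_n\rangle=\langle x_n-w_n,y_n\rangle,\qquad 2t_n\|e_n\|^2=4\rho_n^{-1}\|y_n\|^2 .$$
Each right side differs from $C_2\|y_n\|^2$ by a negligible sequence. For the first this is Lemma 2.3. For the second it follows from (3.2), since $C_2=4/\rho_*$. Therefore $\nu_n=\langle\Delta_n,e_n\rangle-2\|e_n\|^2$ is negligible.

Since $e'(w_n)=e_n'-P\Delta_n$, we get
$$\begin{aligned}
\|e_n'+e'(w_n)\|^2&=\|e'(w_n)\|^2-\|e_n'\|^2+4\|e_n'\|^2-2\langle\Delta_n,e_n'\rangle\\
&\le\|e'(w_n)\|^2-\|e_n'\|^2+2\|\Delta_n\|\,\|e_n''\|-2\nu_n .
\end{aligned}$$
The last line is dominated, by (R1) with $\Psi=\|e'(\cdot)\|^2$ and because $\|e_n''\|$ is dominated. The left side differs from $4\|e'(m_n)\|^2$ by a negligible sequence. Hence $d(m_n)^2$ is dominated, and Lemma 3.2(ii) completes the proof. □

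The relative interior condition cannot be removed.

**Theorem 3.5.** *Let $C=E=\mathbb R^2$ and $F=\mathbb R^3$ carry the Euclidean norms, let $p=2$, and put*
$$A(a,h)=(a,h,0),\qquad Q=\{b\in\mathbb R^3:\ b_3\le-\max(|b_1|,|b_2|)\},\qquad u=(0,1),$$
*so that $\Omega=\{0\}$. Assume (1.3), $0<\rho_n\le4$ and $4-\rho_n=O(\alpha_n)$. Then there is a nonempty open set of starting points for which $\liminf_n\|x_n\|>0$.*

*If moreover $(4-\rho_n)/\alpha_n\to\kappa$, then for these starting points the iterates approach, alternately, the two points*
$$\frac{(2,1)}{5+2\kappa}\qquad\text{and}\qquad\frac{(-2,1)}{5+2\kappa}.$$

*Proof.* *Step 1: the operator.* We have
$$2f(a,h)=\min_{m\ge0}\big[(|a|-m)_+^2+(|h|-m)_+^2+m^2\big].$$
Define the slope of $x=(a,h)$ by $\sigma=h/|a|$. Let $a>0$. The minimizer is $m=a/2$ for $0\le\sigma\le\frac12$, and $m=(a+h)/3$ for $\frac12\le\sigma\le1$. In both cases $\nabla f(x)$ is a positive multiple of $(1,k)$, where
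$$k=\frac{(2\sigma-1)_+}{2-\sigma}.$$

For $x\ne0$ let $\mathbf n=\nabla f(x)/\|\nabla f(x)\|$. By homogeneity, $2f(x)=\langle x,\nabla f(x)\rangle$. So (1.2) reads $x_{n+1}=\alpha_nu+(1-\alpha_n)T_{\rho_n}x_n$, where $T_\rho0=0$ and
$$T_\rho x=x-\tfrac\rho2\langle x,\mathbf n\rangle\mathbf n,\qquad\|T_\rho x\|^2=\|x\|^2-\tfrac{\rho(4-\rho)}4\langle x,\mathbf n\rangle^2. \tag{3.6}$$
The map $T_\rho$ is continuous and positively homogeneous, and it commutes with the symmetries of the square.

For $\sigma\in I=[\frac14,\frac{11}{20}]$, the map $T_4$ preserves the norm, reverses the sign of $a$, and changes the slope to
$$S(\sigma)=\frac{\sigma(1-k^2)-2k}{1-k^2+2k\sigma}.$$
Thus $S(\sigma)=\sigma$ on $[\frac14,\frac12]$. On $[\frac12,\frac{11}{20}]$ we have $\sigma-\frac12\le k\le0.07$, so the numerator lies in $[0.35,0.5]$ and the denominator in $[1,1.08]$. Hence $S$ is continuous and $S(I)\subset[\frac14,\frac12]$.

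*Step 2: a trapping region.* Let $4-\rho_n\le K\alpha_n$, and put
$$c_0=\frac1{5(1+K)},\qquad W=\{x:\ \|x\|\ge c_0,\ \sigma\in I\}.$$
Suppose that $x_n=(a_n,h_n)\in W$ has slope $\sigma_n$. By symmetry we may take $a_n>0$. Write
$$x_{n+1}=(1-\alpha_n)(T_4x_n+\zeta_n),\qquad\zeta_n=\frac{4-\rho_n}2\langle x_n,\mathbf n\rangle\mathbf n+\frac{\alpha_n}{1-\alpha_n}u .$$
Both coordinates of $\zeta_n$ are nonnegative, and $\|\zeta_n\|/\|T_4x_n\|\to0$ uniformly on $W$. The first coordinate of $T_4x_n$ is negative. So for large $n$ we have $a_{n+1}<0$ and
$$S(\sigma_n)+\frac{\alpha_n}{|a_{n+1}|}\le\sigma_{n+1}\le S(\sigma_n)+\eta_n, \tag{3.7}$$
where $\eta_n\to0$ does not depend on $x_n\in W$.

The unit vector $T_4x_n/\|x_n\|$ has second coordinate at least $1/\sqrt{17}>1/5$. Taking its inner product with $x_{n+1}$ gives, for large $n$,
$$\|x_{n+1}\|\ge\big(1-(1+K)\alpha_n\big)\|x_n\|+\frac{\alpha_n}5\ge c_0 .$$
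Hence there is $N$ such that $x_N\in W$ implies $x_n\in W$ for all $n\ge N$, with $a_n$ alternating in sign.

*Step 3: reaching the region.* We claim that every $T_\rho$ has dense range. If $\rho\ne2$, then $T_\rho x\ne0$ for $x\ne0$ by (3.6). So $T_\rho$ induces an odd continuous map of the circle. Such a map is onto, and by homogeneity $T_\rho$ is onto. If $\rho=2$, then
$$T_2(1,\sigma)=\frac{\sigma-k}{1+k^2}(-k,1).$$
As $\sigma$ runs through $[\frac12,1)$, the number $k$ runs through $[0,1)$ and $\sigma>k$. By symmetry the range contains every ray off the diagonals. This proves the claim.

The map $x_1\mapsto x_N$ is therefore continuous with dense range. The preimage of the interior of $W$ is the required open set.

*Step 4: the limit.* By (3.7), $\limsup_n\sigma_n\le\frac12$. Since $\{x_n\}$ is bounded, there is $c>0$ such that $\sigma_{n+1}\ge\sigma_n+c\alpha_n$ whenever $n\geq N$ and $\sigma_n\le\frac12$. Thus $\sigma_n>\frac12$ infinitely often. Along those indices $\sigma_{n+1}\ge S(\sigma_n)\to\frac12$, and the slopes then increase until the next such index. Hence $\sigma_n\to\frac12$.

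Put $R_n=\|x_n\|$. Then $\langle x_n,\mathbf n\rangle^2=\frac45R_n^2+o(1)$ and $\langle T_{\rho_n}x_n,u\rangle=R_n/\sqrt5+o(1)$. If $(4-\rho_n)/\alpha_n\to\kappa$, formula (3.6) gives
$$R_{n+1}^2-R_n^2=\alpha_n\Big(\tfrac2{\sqrt5}R_n-\big(2+\tfrac45\kappa\big)R_n^2+o(1)\Big).$$
Since $R_n\ge c_0$, it follows that
$$R_{n+1}=R_n+\alpha_n\Big(\tfrac1{\sqrt5}-\big(1+\tfrac25\kappa\big)R_n+o(1)\Big).$$
Lemma 2.1, applied to $|R_n-\sqrt5/(5+2\kappa)|$, shows that $R_n\to\sqrt5/(5+2\kappa)$. Together with $\sigma_n\to\frac12$, this proves the theorem. □

Say that (1.2) *solves every consistent problem in $E$* if $x_n\to\Pi_\Omega u$ for all choices of $F,A,C,Q,u,x_1$ as in Sect. 1.

**Corollary 3.6.** (i) *Let $E=L_r$ have dimension at least two, $1<r<\infty$. Take $p=\max\{2,r\}$, the best constant $C_q$, and regular weights satisfying (1.3). The method with $\rho_n\equiv\rho_*$ solves every consistent problem in $E$ if and only if $r\ne2$.*

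(ii) *Let $E$ be a Hilbert space of dimension at least two, with $p=2$ and $\rho_*=4$. Assume (1.3) and (1.4), and suppose that $\kappa=\lim_n(4-\rho_n)/\alpha_n$ exists in $[0,\infty]$. The method solves every consistent problem in $E$ if and only if $\kappa=\infty$.*

*Proof.* Sufficiency follows from Theorems 3.3 and 3.4(a). For necessity, compose the operator of Theorem 3.5 with the orthogonal projection of $E$ onto a plane, and take $u$ and $x_1$ in that plane. □

For $p=2$ and finite-dimensional spaces, we can describe exactly when the theorem of [13] extends to $\rho_*$ with no extra assumption on the weights.

**Proposition 3.7.** *Let $p=2$ and $\dim E<\infty$. The method with $\rho_n\equiv\rho_*$ solves every consistent problem in $E$, for all weights satisfying (1.3), if and only if (1.1) is strict whenever $y\ne0$.*

*Proof.* If (1.1) is strict, then $\|y_n\|$ is negligible, by compactness and because $G_n$ is negligible. Apply Lemma 3.2(i).

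Conversely, let $G(\xi,y)=0$ with $y\ne0$. By Lemma 2.3, $G(\xi,ty)=0$ for all $t\in[0,1]$. Put $x(t)=J^*(\xi-ty)$, and take
$$C=E,\qquad F=\mathbb R,\qquad A=\langle\cdot,y\rangle,\qquad Q=\{Ax(\tfrac12)\},\qquad u=x_1=x(0).$$
By (2.4), the residual at $x(t)$ is $C_2\|y\|^2(\frac12-t)$, so the step at $x(t)$ is $(1-2t)y$. Hence $x_n=x(\tau_n)$, where $\tau_{n+1}=(1-\alpha_n)(1-\tau_n)$. In particular,
$$\tau_{n+2}\le(1-\alpha_{n+1})\tau_n+\alpha_n .$$
Take $\alpha_n=(n+1)^{-2}$ for odd $n$ and $\alpha_n=(n+1)^{-1}$ for even $n$. By Lemma 2.1, the odd iterates converge to $u\notin\Omega$. □

Alternating weights of this kind are a known obstruction for Halpern's iteration; compare Suzuki [14]. With $E=\mathbb R$, the same example shows that regularity cannot be omitted from Theorem 3.4(c).

## 4. Applications

We first consider the split equality problem, as in [13, Sect. 4]. For $i=1,2$, let $K_i\subset E_i$ be closed and convex, and let $A_i:E_i\to F$ be bounded and linear. The solution set is
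$$\Omega=\{(x^1,x^2)\in K_1\times K_2:\ A_1x^1=A_2x^2\}.$$

**Theorem 4.1.** *Assume one of the following:*

(i) *$E_1$ and $E_2$ are closed subspaces of $L_p$ spaces, $p>2$, the constant $C_q$ is given by (2.5), and $F$ is reflexive, strictly convex and smooth;*

(ii) *$p=2$, the spaces $E_1,E_2$ are 2-uniformly convex and uniformly smooth, $C_2$ is a constant in (1.1) for both, and $F$ is a Hilbert space.*

*Let $\Omega\ne\emptyset$, assume (1.3) and (1.4), and let $\{\alpha_n\}$ be regular. Put $e_n=A_1x_n^1-A_2x_n^2$ and*
$$t_n=\rho_n\Big(\frac{\|e_n\|^p/p}{\|A_1^*J_Fe_n\|^q+\|A_2^*J_Fe_n\|^q}\Big)^{p-1},$$
*with $t_n=1$ if $e_n=0$. Then the iteration*
$$x_{n+1}^i=\Pi_{K_i}J^*\big[\alpha_nJu^i+(1-\alpha_n)\big(Jx_n^i+(-1)^it_nA_i^*J_Fe_n\big)\big],\qquad i=1,2,$$
*converges strongly to $\Pi_\Omega(u^1,u^2)$ in the $\ell_p$-sum of $E_1$ and $E_2$.*

*Proof.* The $\ell_p$-sum is $p$-uniformly convex and uniformly smooth. Its duality mapping acts componentwise, and its Bregman distance is the sum of those of the factors. Inequality (1.1) holds with the same constant. So the iteration is (1.2) for
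$$A(x^1,x^2)=A_1x^1-A_2x^2,\qquad C=K_1\times K_2,\qquad Q=\{0\}.$$
In case (i) the sum is a closed subspace of an $L_p$ space, and Theorem 3.3 applies. In case (ii) we have $0\in\operatorname{ri}Q$, and Theorem 3.4(c) applies. □

*Remark 4.2.* Every SFP in Hilbert spaces is a split equality problem, with $A_2=I$ and $K_2=Q$. After this reformulation, the critical method with regular weights solves every consistent problem, including that of Theorem 3.5.

For linear equations the argument of Theorem 3.4(c) also gives a rate.

**Theorem 4.3.** *Let $E$ and $F$ be Hilbert spaces, $p=2$, $C=E$ and $Q=\{b\}$ with $b\in A(E)$. Take $\rho_n\equiv4$ and $\alpha_n=1/(n+1)$, and let $z=P_\Omega u$. Suppose that $u-z=A^*\omega$ for some $\omega\in F$, as is always the case when $A$ has closed range. Then*
$$\limsup_{n\to\infty}\sqrt n\,\|x_n-z\|\le\|A\|\,\|\omega\| .$$

*Proof.* Put $g=u-z$, $Y_n=n(x_n-z)$ and $Y_n'=n(w_n-z)$, so that $Y_{n+1}=Y_n'+g$. All three terms in (3.2) vanish, so $\|Y_n'\|=\|Y_n\|$. Also $\langle A(x_n-w_n),e_n\rangle=2\|e_n\|^2$, so $M_n=A(Y_n+Y_n')$ is orthogonal to $AY_n$. For $Z_n=Y_n-g/2$ these facts give
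$$\|Z_{n+1}\|^2-\|Z_n\|^2=\langle\omega,M_n\rangle,\qquad\|AZ_{n+1}\|^2-\|AZ_n\|^2=\|M_n\|^2+\langle Ag,M_n\rangle .$$
Let $L=\|A\|^2$ and $\bar M_n=\frac1n\sum_{k\le n}M_k$. Summing and using convexity, we obtain
$$0\le L\|Z_{n+1}\|^2-\|AZ_{n+1}\|^2\le L\|Z_1\|^2+n\langle(LI-AA^*)\omega,\bar M_n\rangle-n\|\bar M_n\|^2 .$$
Hence $\limsup_n\|\bar M_n\|\le L\|\omega\|$. The result follows from $\|Z_{n+1}\|^2=\|Z_1\|^2+n\langle\omega,\bar M_n\rangle$. □

## 5. Examples

*Example 5.1 (the case $k=4$).* Let $\alpha_n=1/(n+1)$ and $\rho_n=4n/(n+1)$. In the test problem of [13, Example 5.1], the operator is onto and $Q$ is a ball, so Theorem 3.4(b) gives strong convergence.

For the problem of Theorem 3.5, the same parameters give $\kappa=4$. From a nonempty open set of starting points the iterates approach the cycle $(\pm\frac2{13},\frac1{13})$, although the only solution is the origin. For $\rho_n\equiv4$ the cycle is $(\pm\frac25,\frac15)$.

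*Example 5.2 (a step without progress).* Let $C=E=F=\mathbb R$, $A=I$ and $p=3$. By (2.8), $\varphi$ attains its maximum at $t=4+2\sqrt2$. This gives
$$C_{3/2}=(2-\sqrt2)^{-1/2},\qquad\rho_*=\tfrac{81}4(2-\sqrt2).$$
Take $Q=\{z\}$ with $z=-(1+2\sqrt2)/3$. At $x=1$ the critical step is $y=4+2\sqrt2$, and it leads to $w=-(1+\sqrt2)$. By (3.2), $D(z,w)=D(z,x)$. So the critical operator is not strongly quasi-nonexpansive in the Bregman sense, although Theorem 3.3 applies.

*Example 5.3 (the order in Theorem 4.3 is exact).* In the Euclidean plane let
$$A=\operatorname{diag}(1,1/\sqrt2),\qquad b=0,\qquad u=(0,1),\qquad x_1=(1,1),$$
with $\rho_n\equiv4$ and $\alpha_n=1/(n+1)$. Write $nx_n=(a_n,h_n)$ and $k_n=h_n^2/(4a_n^2+h_n^2)$. The iteration becomes
$$a_{n+1}=-(1+2k_n)a_n,\qquad h_{n+1}=1-k_nh_n,$$
and therefore $a_{n+1}^2-a_n^2=(1-k_n^2)h_n^2$.

By induction, $|a_n|\ge1$, $k_n\le\frac15$ and $\frac45\le h_n\le1$. Hence $|a_n|\to\infty$, $k_n\to0$, $h_n\to1$ and $a_n^2/n\to1$. Thus
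$$\sqrt n\,\|x_n\|\to1 .$$
For a constant $\rho\in(0,4)$, on the other hand, $\|w_n\|^2\le(1-\rho(4-\rho)/16)\|x_n\|^2$, which gives $\|x_n\|=O(1/n)$. On this problem the critical parameter gives convergence, but at a slower rate than every smaller constant parameter.
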